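# Accuracy and size of convex formulations for a polynomial case of cardinality constrained quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao and Li showed that the cardinality constrained quadratic optimization problem in $n$ variables splits into $\mathcal O(n^{2k})$ convex subproblems when the $n-k$ largest eigenvalues of its matrix coincide. Their subproblems depend on the data. We ask whether one convex relaxation of their reduced problem, with constraints independent of the data, can serve all instances. The answer depends on the accuracy required. For fixed $k$ and condition number at most $\kappa$, we construct a linear program of size $(n\kappa)^{\mathcal O(k)}\log^5(2/\varepsilon)$ that gives the optimal value of every normalized instance to within $\varepsilon$. In contrast, for fixed $k\ge3$, any $\kappa>1$ and cardinality $n/2$, every exact semidefinite relaxation of this kind has size $n^{\Omega(\sqrt{\log n/\log\log n})}$. The lower bound needs no complexity assumption.

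**Keywords:** Cardinality constrained quadratic optimization, extended formulation, semidefinite programming, hashing, sums of squares

## 1 Introduction

The cardinality constrained quadratic optimization problem (CCQO) is

$$(\mathcal P):\quad \min\Big\{\tfrac12x'Qx+q'x\ \Big|\ x\in\Delta(s)\Big\},$$

where $Q\succ0$, $1\le s<n$, and $\Delta(s)$ consists of the vectors in $\mathbb R^n$ with at most $s$ nonzero entries. It is NP-hard in general. Gao and Li [7] say that $Q$ has *$k$-degree freedom* when its $n-k$ largest eigenvalues coincide, and they solve this case in polynomial time for fixed $k$. They write a level ellipsoid as a union of balls indexed by $\beta\in\mathbb R^k$, cut $\mathbb R^k$ into $\mathcal O(n^{2k})$ cells, and solve one convex program per cell.

Many polynomially solvable problems have a stronger property: a single small convex program solves all instances by a change of objective. This is not automatic. Matching has no such linear program [16], and a semidefinite analogue of that theorem has been announced (see the account in [18]).

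We have not found this question asked for the class of Gao and Li. The closest upper bounds are of two kinds. Discretization, as in [2, 3], costs a power of $1/\varepsilon$. The exact conic formulations of [5, 11] for box constrained quadratic programs are exponential in the number of neighbors of a convex variable, and here $\beta$ has $n$ neighbors.

We study relaxations in $\beta$ and the support indicators whose constraints do not depend on the data (Definition 2.1), and prove two results for fixed $k$.

- For condition number at most $\kappa$, a linear program of size polynomial in $n$, $\kappa$ and $\log(1/\varepsilon)$ has error at most $\varepsilon$ on all normalized instances (Theorem 2.1).
- For $k\ge3$ and $s=n/2$, no semidefinite program of size polynomial in $n$ has error zero, even if the condition number is restricted to be close to one (Theorem 3.1).

For well conditioned instances, the size can therefore be polynomial in the dimension and the number of correct digits, but not in the dimension alone. A polylogarithmic dependence on $1/\varepsilon$ is familiar from polyhedral approximations of second-order cone programs [1]. Here it occurs although there is no small exact conic program to approximate.

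Section 2 constructs the linear program and Section 3 proves the lower bound. Section 4 gives an example and Section 5 concludes. We write $\|\cdot\|$ for the Euclidean or spectral norm, $H_i$ for the $i$-th row of $H$, $\mathbf 1$ for the all-ones vector, and $[n]=\{1,\dots,n\}$.

## 2 A linear relaxation of problem $(\mathcal P)$

### 2.1 Preliminary

Let $Q$ have $k$-degree freedom, $1\le k<n$, and largest eigenvalue $\lambda$. Then $\lambda Q^{-1}=I+HH'$ for some $H\in\mathbb R^{n\times k}$, and the condition number of $Q$ is $1+\|H\|^2$. With $h=-Q^{-1}q$,

$$(x-h)'Q(x-h)=\lambda\min_{\beta\in\mathbb R^k}\big\{\|\beta\|^2+\|x-h-H\beta\|^2\big\}.$$

This is the ball decomposition of [7] in algebraic form. Put $m=n-s$ and $g_i(\beta)=(H_i\beta+h_i)^2$. Minimizing over $x\in\Delta(s)$ leaves the $m$ smallest of the $g_i(\beta)$. Up to a positive factor and an additive constant, $(\mathcal P)$ is thus

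$$(\hat{\mathcal P}):\quad v(H,h)=\min_{\beta\in\mathbb R^k,\ y\in Y}F(\beta,y),\qquad F(\beta,y)=\|\beta\|^2+\sum_{i=1}^ny_ig_i(\beta),$$

where $Y=\{y\in\{0,1\}^n\mid\sum_iy_i=m\}$. Since $\Delta(s)$ is a cone, we may rescale $h$. The *normalized instances* of condition number at most $\kappa$ are

$$\mathcal D_\kappa=\{(H,h)\mid 1+\|H\|^2\le\kappa,\ \|h\|\le1\}.$$

For these, $F(0,y)\le1$, so every optimal $\beta$ lies in $[-1,1]^k$.

Let $\mathcal V$ be the space of polynomials $e_0(\beta)+\sum_iy_ie_i(\beta)$ with all $e_i$ of degree at most two. Linearizing $(\hat{\mathcal P})$ introduces one variable per monomial of $\mathcal V$. A vector of these variables is a linear functional $\Lambda$ on $\mathcal V$.

**Definition 2.1.** A *relaxation* is a convex set $\mathcal C$ of linear functionals on $\mathcal V$, with $\Lambda(1)=1$, that contains the evaluation at every point of $[-1,1]^k\times Y$. It has *error at most $\varepsilon$* on $\mathcal D_\kappa$ if

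$$\inf_{\Lambda\in\mathcal C}\Lambda(F)\ge v(H,h)-\varepsilon\qquad\text{for all }(H,h)\in\mathcal D_\kappa,$$

and it is *exact* if this holds with $\varepsilon=0$. It is *linear of size $R$* if it is an affine image of a polyhedron with $R$ inequalities. It is *semidefinite of size $R$* if it is an affine image of the solution set of an $R\times R$ linear matrix inequality.

**Remark 2.1.** Exact semidefinite relaxations exist: take one $(k+1)\times(k+1)$ moment matrix of $\beta$ for each $y\in Y$. Some independence from the data is needed to make the question meaningful, since otherwise one could solve the instance first.

### 2.2 Local models

Set

$$b=\lceil1000kn\sqrt\kappa\,\rceil,\qquad \rho_j=2b^{-j},\qquad t_j=b^6\rho_j^2,\qquad \eta=\frac1{100nb^2}.$$

Subdivide $[-1,1]^k$ repeatedly into $b^k$ equal cubes. A cube $J$ of level $j$ is $\gamma_J+\rho_j[0,1]^k$, with local coordinate $r=(\beta-\gamma_J)/\rho_j$.

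For a quadratic $e$, let $\operatorname{var}_J(e)$ be the sum of the absolute values of its nonconstant coefficients in the coordinate $r$. This bounds $|e(\beta)-e(\gamma_J)|$ on $J$. It does not increase on passing to a child of $J$, because each monomial becomes a polynomial with nonnegative coefficients of sum at most one.

**Definition 2.2.** A *block* is a linear functional $\Theta$ on $\mathcal V$, written in variables $(r,y)$, such that

$$\Theta\Big(\big(\textstyle\sum_iy_i-m\big)r^\alpha\Big)=0,\qquad 0\le\Theta(ur^\alpha)\le\Theta(u)$$

for all monomials $r^\alpha$ of degree at most two and all $u\in\{1,y_i,1-y_i\mid i\in[n]\}$.

For such $u$, and a quadratic $e$ written in the local coordinate of $J$, we have

$$|\Theta(ue)-e(\gamma_J)\Theta(u)|\le\operatorname{var}_J(e)\,\Theta(u).\tag{1}$$

Now fix $(H,h)\in\mathcal D_\kappa$. The following objects are used only in the analysis. Let

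$$p=F-v(H,h),\qquad \Phi(\beta)=\min_{y\in Y}p(\beta,y)\ge0.$$

For a cube $J$ of level $j$, sort the numbers $g_i(\gamma_J)$, breaking ties by index. Let $y^J\in Y$ mark the first $m$ indices, and let $a,a'$ be the indices in positions $m,m+1$. Define

$$\mu_J=\tfrac12(g_a+g_{a'}),\qquad d_i^J=(1-2y_i^J)(g_i-\mu_J),\qquad u_i^J=\begin{cases}y_i&\text{if }y_i^J=0,\\1-y_i&\text{if }y_i^J=1.\end{cases}$$

Then $d_i^J(\gamma_J)\ge d_a^J(\gamma_J)=d_{a'}^J(\gamma_J)\ge0$. Modulo multiples of $\sum_iy_i-m$, on which blocks vanish,

$$p=p(\cdot,y^J)+\sum_iu_i^Jd_i^J.\tag{2}$$

Call $i$ *free* at $J$ if $d_i^J(\gamma_J)\le2t_j$, and *fixed* otherwise. The *local model* truncates the large terms of (2):

$$E_J=p(\cdot,y^J)+\sum_{i\text{ free}}u_i^Jd_i^J+t_j\sum_{i\text{ fixed}}u_i^J.$$

**Lemma 2.1.** *For every cube $J$ of level $j$ and every $i$,*

$$\operatorname{var}_J\big(p(\cdot,y^J)\big)\le\eta\big(\Phi(\gamma_J)+t_j\big),\qquad \operatorname{var}_J(d_i^J)\le\eta\big(\Phi(\gamma_J)+t_j+d_i^J(\gamma_J)\big).$$

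*Proof.* All values and gradients are taken at $\gamma_J$. Each $p(\cdot,y)$ is nonnegative on $\mathbb R^k$ and has Hessian eigenvalues in $[2,2\kappa]$. Hence $\|\nabla p(\cdot,y)\|\le2\sqrt{\kappa\,p(\cdot,y)}$.

If $y_i^J=1$ and $y_{i'}^J=0$, exchanging these entries changes $p$ by $g_{i'}-g_i$. Therefore

$$\|\nabla(g_{i'}-g_i)\|\le4\sqrt{\kappa(\Phi+g_{i'}-g_i)}.$$

According as $y_i^J$ is $0$ or $1$,

$$d_i^J=(g_i-g_a)-\tfrac12(g_{a'}-g_a)\quad\text{or}\quad d_i^J=(g_{a'}-g_i)-\tfrac12(g_{a'}-g_a).$$

Each difference in parentheses comes from an exchange and has value at most $2d_i^J$. Thus

$$\|\nabla d_i^J\|\le6\sqrt{\kappa(\Phi+2d_i^J)}\le9\sqrt{\kappa(\Phi+d_i^J)}.$$

The Hessian of $d_i^J$ also has norm at most $2\kappa$.

Let $e$ be either quadratic in the statement, and let $X$ be the corresponding factor of $\eta$. Since $X\ge t_j$, we have $\rho_j\le\sqrt X/b^3$. So

$$\operatorname{var}_J(e)\le k\rho_j\|\nabla e\|+k^2\kappa\rho_j^2\le10k\sqrt\kappa\,X/b^3\le\eta X.\qquad\square$$

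**Lemma 2.2.** *Let $K$ be a cube of level $j-1$ with $\Phi(\gamma_K)\le t_{j-1}$, and let $J$ be a child of $K$. Write all polynomials in the local coordinate of $J$. Then every block $\Theta$ satisfies*

*(i)* $\big(\Phi(\gamma_J)-\tfrac12t_j\big)\Theta(1)\le\Theta(E_J)\le\big(\Phi(\gamma_J)+3nt_j\big)\Theta(1)$;

*(ii)* $\Theta(E_K)\ge\Theta(E_J)$.

*Proof.* Write $t=t_j$ and $T=t_{j-1}=b^2t$. Lemma 2.1 at $K$ gives $\Phi(\gamma_J)\le p(\gamma_J,y^K)\le T+2\eta T$, so $\Phi(\gamma_J)+t\le2T$. Lemma 2.1 at $J$ then gives

$$\operatorname{var}_J\big(p(\cdot,y^J)\big)\le\frac t{50n},\qquad \operatorname{var}_J(d_i^J)\le\frac t{50n}+\eta\,d_i^J(\gamma_J).\tag{3}$$

(i) For a free index, $d_i^J(\gamma_J)\in[0,2t]$ and the variation is at most $t/(40n)$. Apply (1) to each term of $E_J$, using $0\le\Theta(u_i^J)\le\Theta(1)$.

(ii) By Lemma 2.1 at $K$,

$$|d_i^K(\gamma_J)-d_i^K(\gamma_K)|\le\operatorname{var}_K(d_i^K)\le\eta\big(2T+d_i^K(\gamma_K)\big).\tag{4}$$

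In particular, $d_i^K(\gamma_J)\ge2T-4\eta T$ whenever $i$ is fixed at $K$. If all indices are fixed at $K$, it follows that $y^J=y^K$ and that all indices are fixed at $J$. Then $E_K-E_J=(T-t)\sum_iu_i^J$, and we are done.

Otherwise $\delta=\min_id_i^K(\gamma_K)\le2T$. By (4), $d_i^K(\gamma_J)\ge\delta-4\eta T$ for every $i$. Also $d_i^K(\gamma_J)\le\delta+4\eta T$ for the two indices defining $\mu_K$. Hence the $m$-th and $(m+1)$-th smallest of the numbers $(g_i-\mu_K)(\gamma_J)$ lie within $4\eta T$ of $-\delta$ and $\delta$, respectively. By (4) again, the two indices defining $\mu_J$ have $d_i^K(\gamma_K)\le3T$. Consequently

$$|(\mu_J-\mu_K)(\gamma_J)|\le4\eta T,\qquad \operatorname{var}_J(\mu_J-\mu_K)\le5\eta T.\tag{5}$$

If $i$ is fixed at $K$, then $(1-2y_i^K)(g_i-\mu_J)(\gamma_J)\ge2T-8\eta T>2t$. So $y_i^J=y_i^K$, and $i$ is fixed at $J$. Using (2) at both cubes, we obtain, modulo $\sum_iy_i-m$,

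$$E_K-E_J=\sum_{i\text{ fixed at }J\text{ only}}u_i^J(d_i^J-t)+\sum_{i\text{ fixed at }K}u_i^J\big(T-t\pm(\mu_J-\mu_K)\big).$$

By (3) and (5), each coefficient of a $u_i^J$ has a value at $\gamma_J$ that exceeds its variation on $J$. Now (1) proves (ii). $\square$

### 2.3 A folding approach

The subdivision tree has exponentially many cubes, but few of them matter for any one instance. We fold the tree by reducing cube labels modulo a small integer. Hashing by residues is classical [6]. Hash families were used for extended formulations in [10], and flows representing dynamic programs in [14]. The issue here is to control the cubes that folding confuses with one another.

Given $0<\varepsilon\le1$, let $L=4+\lceil\log_b(1/\varepsilon)\rceil$, so that $t_L\le\varepsilon$. A cube of level $j\le L$ has corner $-\mathbf 1+\rho_jc$ with $c\in\{0,\dots,b^j-1\}^k$. Give it the label

$$\operatorname{lab}(c)=\sum_{l=1}^kc_l\,b^{L(l-1)}<b^{kL}.$$

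Labels are distinct within each level. The child with digit $\omega\in\{0,\dots,b-1\}^k$ has label $b\operatorname{lab}(c)+\operatorname{lab}(\omega)$.

For a positive integer $P$, form a network with root $(0,0)$ and nodes $(j,z)$, where $j\in[L]$ and $z\in\mathbb Z/P\mathbb Z$. For each digit $\omega$, an arc leads from $(j-1,z)$ to $(j,bz+\operatorname{lab}(\omega))$. Each arc $A$, with digit $\omega_A$, carries a block $\Theta_A$. Put

$$\Theta_A^-(e)=\Theta_A\Big(e\big((\omega_A+r)/b,\ y\big)\Big).$$

We impose the linear equations

$$\Lambda(1)=1,\qquad \Lambda=\sum_{A\text{ leaves the root}}\Theta_A^-,\qquad \sum_{A\text{ enters }(j,z)}\Theta_A=\sum_{A\text{ leaves }(j,z)}\Theta_A^-\quad(1\le j<L).\tag{6}$$

In the second equation, $\Lambda$ is read in the root coordinate $r=(\beta+\mathbf 1)/2$. Let $\mathcal C_P$ be the set of $\Lambda$ for which such blocks exist. Finally, set

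$$M=(6n^2b^4)^k,\qquad \bar P=\lceil kL^2M^2\log_2b\rceil+1,\qquad \mathcal C=\bigcap_{P=1}^{\bar P}\mathcal C_P.$$

**Theorem 2.1.** *Fix $k$. For all $n>k$, $1\le s<n$, $\kappa\ge1$ and $0<\varepsilon\le1$, the set $\mathcal C$ is a linear relaxation of size $(n\kappa)^{\mathcal O(k)}\log^5(2/\varepsilon)$ with error at most $\varepsilon$ on $\mathcal D_\kappa$.*

*Proof.* Given $(\beta,y)$, follow the base-$b$ digits of $(\beta+\mathbf 1)/2$ through each network. On the arcs used, take evaluation at $y$ and the current local coordinate. Take zero on all other arcs. This satisfies (6), so $\mathcal C$ is a relaxation. There are at most $L\bar P^2b^k$ arcs, each with $\mathcal O(n)$ variables and inequalities, which gives the size bound.

Fix $(H,h)\in\mathcal D_\kappa$. At the root, $\Phi$ and all $d_i$ have corner values at most $5k\kappa\le t_0$. So all indices are free there, and the root model is $p$ modulo $\sum_iy_i-m$. Call the root *active*. Call a cube $J$ of level $j\ge1$ *visited* if its parent is active, and *active* if moreover $\Phi(\gamma_J)\le t_j$.

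We first count these cubes. As in [7], $y^J$ is determined by the signs at $\gamma_J$ of the $n(n-1)$ affine functions $(H_i\pm H_{i'})\beta+h_i\pm h_{i'}$. There are at most $(2n^2)^k$ such sign vectors, zeros included. If $J$ is active, strong convexity and $p\ge0$ put $\gamma_J$ within $\sqrt{t_j}=b^3\rho_j$ of the minimizer of $p(\cdot,y^J)$. Each level therefore has at most $(2n^2)^k(2b^3+1)^k$ active cubes and at most $M$ visited cubes.

Multiply the absolute differences of labels over all pairs of distinct visited cubes of a common level. The product is at most $b^{kL^2M^2}<2^{\bar P}$. Since $\operatorname{lcm}(1,\dots,\bar P)\ge2^{\bar P}$ for $\bar P\ge7$ [15], some $P\le\bar P$ does not divide this product. For this $P$, the visited cubes of each level have distinct residues.

In the network for $P$, give node $(j,z)$ the potential

$$V_{j,z}=\begin{cases}E_J\text{ in the local coordinate of }J,&\text{if an active cube }J\text{ of level }j\text{ has residue }z,\\ t_j/2,&\text{otherwise.}\end{cases}$$

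We claim that every arc $A$ entering level $j$ satisfies

$$\Theta_A^-(V_{\rm tail})\ge\Theta_A(V_{\rm head}).\tag{7}$$

Suppose first that the tail belongs to an active cube $K$, and let $J$ be its child with digit $\omega_A$. If $J$ is active, (7) is Lemma 2.2(ii). If not, then $\Phi(\gamma_J)>t_j$, and $V_{\rm head}=t_j/2$ because visited cubes have distinct residues. Parts (ii) and (i) of Lemma 2.2 then give (7).

Suppose next that $V_{\rm tail}=t_{j-1}/2$. The head potential is either $t_j/2$ or the model of an active cube. In both cases, using Lemma 2.2(i) in the second,

$$\Theta_A(V_{\rm head})\le(3n+1)t_j\,\Theta_A(1)\le\tfrac12t_{j-1}\Theta_A(1).$$

This proves (7).

Let $\Lambda\in\mathcal C\subseteq\mathcal C_P$. Sum (7) over all arcs and cancel the intermediate nodes by (6). The masses $\Theta_A(1)$ entering each level sum to one. Hence, by Lemma 2.2(i),

$$\Lambda(F)-v(H,h)=\Lambda(p)\ge\sum_{A\text{ enters level }L}\Theta_A(V_{\rm head})\ge-t_L/2\ge-\varepsilon.\qquad\square$$

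**Remark 2.2.** For rational $(H,h)$, the value $v(H,h)$ is a rational number of polynomial encoding length. Taking $\log(1/\varepsilon)$ polynomial in the input length therefore recovers it exactly by rounding.

## 3 Exact semidefinite relaxations

In this section $k\ge3$ and $\kappa>1$ are fixed, $n$ is even, and $s=m=n/2$. By Theorem 2.1, a superpolynomial lower bound cannot tolerate even exponentially small errors. We use exactness by placing a hard instance in an arbitrarily small neighborhood of one point.

### 3.1 Passing to a small neighborhood

The next proof starts from the factorization principle of [8]. Passing to lowest-order Taylor terms at a general point is an idea of Scheiderer [17].

**Lemma 3.1.** *Suppose that a semidefinite relaxation of size $R$ is exact on $\mathcal D_\kappa$. Then there is a space $W$ of functions on $Y$, with $\dim W\le k(R^2+1)$, that has the following property. Every function*

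$$\varphi(\xi,y)=\|\xi\|^2+\sum_{i=1}^ny_i\ell_i(\xi),\qquad \ell_i\text{ affine},$$

*that is nonnegative on $\mathbb R^k\times Y$ is a sum of squares of functions $w_0(y)+\sum_{l=1}^k\xi_lw_l(y)$ with $w_0,\dots,w_k\in W$.*

*Proof.* Let the relaxation $\mathcal C$ be the image of $\{\zeta\mid\mathcal A(\zeta)\succeq0\}$. After restricting to the affine hull and removing a common kernel, we may assume strict feasibility. By duality, every affine function that is nonnegative on this set has the form

$$c+\langle X,\mathcal A(\zeta)\rangle=c+\|X^{1/2}\mathcal A(\zeta)^{1/2}\|_F^2,\qquad c\ge0,\ X\succeq0.$$

Choose, semialgebraically, a feasible preimage $\zeta(\beta,y)$ of each evaluation functional. The entries of $\mathcal A(\zeta(\beta,y))^{1/2}$ are semialgebraic in $\beta$, hence analytic on a dense open set [4]. Since $Y$ is finite, they are all analytic on one ball $\Omega$ whose center satisfies $4\|\beta_0\|<\min\{1,\sqrt{\kappa-1}\}$.

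These entries and the constant $1$ span a space $U$ of functions on $\Omega\times Y$, of dimension at most $R^2+1$. Every $e\in\mathcal V$ with $\Lambda(e)\ge0$ throughout $\mathcal C$ is a sum of squares from $U$.

Put $\Gamma=(I+8\beta_0\beta_0')^{-1/2}$ and substitute $\beta=\beta_0+\delta\Gamma\xi$, with $\delta>0$. Regard the members of $U$ as analytic maps into $\mathbb R^Y$. Choose a basis $(u_\nu)$ adapted to the filtration by order of vanishing at $\beta_0$, and let $o_\nu$ be the orders. As $\delta\to0$,

$$u_\nu^\delta(\xi,y):=\delta^{-o_\nu}u_\nu(\beta_0+\delta\Gamma\xi,y)\longrightarrow\tilde u_\nu(\xi,y)$$

uniformly for $\|\xi\|\le1$. The $\tilde u_\nu$ are linearly independent, and $\tilde u_\nu$ is a homogeneous polynomial of degree $o_\nu$ in $\xi$. Let $W$ be spanned by the coefficient functions of those $\tilde u_\nu$ with $o_\nu\le1$. This space has the required dimension and does not depend on $\varphi$.

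Given $\varphi$, let $a=1/(2\sqrt n)$ and define $(H,h)$ by

$$H_i\beta+h_i=a\big(1-8\beta_0'(\beta-\beta_0)\big)+\frac{\delta^2}{2a}\ell_i(\xi).$$

As $\delta\to0$, we have $\|H\|\to4\|\beta_0\|$ and $\|h\|\to\frac12+4\|\beta_0\|^2<1$. So $(H,h)\in\mathcal D_\kappa$ for small $\delta$. Since $ma^2=1/8$, expansion gives, uniformly on $\mathbb R^k\times Y$,

$$F=c_0+\delta^2\varphi(\xi,y)+\mathcal O(\delta^3)(1+\|\xi\|^2),\qquad c_0=\tfrac18+\|\beta_0\|^2.$$

Now $\varphi\ge0$ and $\|\xi\|^2\le2\varphi+\mathcal O(1)$. Hence $v(H,h)\ge c_0-c_1\delta^3$ for a constant $c_1$ and all small $\delta$. By exactness, $e_\delta=(F-c_0+c_1\delta^3)/\delta^2$ is a sum of squares from $U$. Thus

$$e_\delta=(u^\delta)'X_\delta u^\delta\quad\text{for }\|\xi\|\le1,\qquad X_\delta\succeq0.$$

Integrate this identity over the unit ball and sum over $Y$. The Gram matrix of $u^\delta$ has a positive definite limit and $e_\delta\to\varphi$, so $X_\delta$ stays bounded. A convergent subsequence shows that $\varphi$ is a sum of squares of linear combinations of the $\tilde u_\nu$.

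Leading terms of real squares cannot cancel, and $\varphi$ is quadratic in $\xi$. So each of these combinations is affine in $\xi$ for every $y$, and its coefficients lie in $W$. $\square$

### 3.2 A hard quadratic function of rank three

For $z\in\{0,1\}^{4\times N}$, let $\sigma_j=\sum_iz_{j,i}$ and $\sigma=\sum_j\sigma_j-N+3$. The number of pairs $i<i'$ with $z_{j,i}=0$ and $z_{j,i'}=1$ is

$$\operatorname{inv}_j(z)=\sum_ii\,z_{j,i}-\tfrac12\sigma_j(\sigma_j+1).$$

Define

$$\psi(z)=(\sigma-1)(\sigma-2)+8\sum_{j=1}^4\operatorname{inv}_j(z)\ \ge0.$$

The first term is a knapsack polynomial of the kind studied by Grigoriev [9]. The second term makes the function concave. Indeed, the quadratic part of $\psi$ is $(\sum_j\sigma_j)^2-4\sum_j\sigma_j^2$, so

$$\psi(z)=\psi_0(z)-\|Bz\|^2,\qquad Bz=\begin{pmatrix}\sigma_1+\sigma_2-\sigma_3-\sigma_4\\ \sigma_1-\sigma_2+\sigma_3-\sigma_4\\ \sigma_1-\sigma_2-\sigma_3+\sigma_4\end{pmatrix},\tag{8}$$

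with $\psi_0$ affine. For large $N$ we have $\psi\le18N^2$. The mean of $\psi$ is at least $4N(N-1)$.

**Lemma 3.2.** *For large $N$, the function $\psi+1/400$ on $\{0,1\}^{4\times N}$ is not a sum of squares of polynomials of degree at most $d=\lfloor\ln N/(10\ln\ln N)\rfloor$.*

*Proof.* Suppose that $\psi+1/400=\|Z\|^2$ on the cube, where $Z$ is a vector of multilinear polynomials of degree at most $d$. By multilinearity, $\|Z\|\le5N$ on $[0,1]^{4\times N}$. We bound a sum of third derivatives of $Z$ from below and from above.

*Lower bound.* Let $\mathcal T=\{\tau\in[N]^4\mid\sum_j\tau_j=N+1\}$, a set of size $\binom N3$. For $\tau\in\mathcal T$ and $u\in\{0,1\}^4$, let row $j$ of $z(\tau,u)$ have ones before position $\tau_j$, the entry $u_j$ at that position, and zeros after it. This point has no inversions, and $\sigma=|u|:=\sum_ju_j$. Hence

$$\|Z(z(\tau,u))\|^2=(|u|-1)(|u|-2)+1/400.$$

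Fix $\tau$ and put $S_l=\sum_{|u|=l}Z(z(\tau,u))$. For $a\in\{0,1\}$, let $D_{j,a}(\tau)$ be the mixed difference of $Z(z(\tau,u))$ in the three variables other than $u_j$, taken at $u_j=a$. Counting terms gives

$$\sum_jD_{j,0}=S_3-2S_2+3S_1-4S_0,\qquad \sum_jD_{j,1}=4S_4-3S_3+2S_2-S_1.$$

Therefore

$$\sum_j(3D_{j,0}+D_{j,1})=4S_4-4S_2+8S_1-12S_0.$$

Here $\|S_0\|\ge1.41$, $\|S_4\|=2.45$, $\|S_2\|\le0.3$ and $\|S_1\|\le0.2$. The right side thus has norm greater than $4$, and some $D_{j,a}(\tau)$ has norm greater than $1/4$. It follows that, for one pair $(j,a)$,

$$\sum_{\tau\in\mathcal T}\|D_{j,a}(\tau)\|^2\ge\frac1{128}\binom N3.\tag{9}$$

By symmetry we may take $j=4$.

*Upper bound.* Let $1\le l\le d$, and let $w_1,\dots,w_l$ be complex arrays with entries of modulus at most one. We claim that

$$\|\nabla^lZ(0)[w_1,\dots,w_l]\|\le5N(8d^3)^l.\tag{10}$$

If all entries lie in $[0,1]$, then $Z(\sum_\nu\theta_\nu w_\nu)$ has norm at most $5N$ for $\theta\in[0,1/l]^l$. Markov's inequality in each $\theta_\nu$ bounds the mixed derivative by $5N(2d^2l)^l$. In general, each $w_\nu$ is a combination of four such arrays with coefficients of modulus one. This proves (10).

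Put $z^\tau=z(\tau,a\mathbf 1)$. Its entry $(j,i)$ is the indicator that $\tau_j-i$ lies in $\{1-a,\dots,N-1\}$ modulo $2N$. The Fourier coefficients $c_\omega$ of this interval, indexed by the $2N$-th roots of unity, satisfy $\sum_\omega|c_\omega|\le2+\ln N$. This is the logarithm familiar from triangular truncation [12]. Thus

$$z^\tau=\sum_{j,\omega}c_\omega\,\omega^{\tau_j}w_{j,\omega},\tag{11}$$

where $w_{j,\omega}$ has entries $\omega^{-i}$ in row $j$ and zeros elsewhere. The moduli of the coefficients in (11) do not depend on $\tau$, and their sum is at most $G=8+4\ln N$.

Let $\mathbf e_{j,i}$ be the unit arrays. Multilinearity and Taylor's formula give

$$D_{4,a}(\tau)=\sum_{l=3}^d\frac1{(l-3)!}\nabla^lZ(0)[\mathbf e_{1,\tau_1},\mathbf e_{2,\tau_2},\mathbf e_{3,\tau_3},z^\tau,\dots,z^\tau].$$

Expand the last $l-3$ arguments by (11). Each choice of arrays $w_{j,\omega}$ leaves a trilinear map $\mathcal M$ that does not depend on $\tau$. Let $\epsilon_1,\epsilon_2,\epsilon_3$ be independent uniform sign arrays supported on rows $1,2,3$, respectively. Since $(\tau_1,\tau_2,\tau_3)$ determines $\tau$, (10) gives

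$$\sum_{\tau\in\mathcal T}\|\mathcal M[\mathbf e_{1,\tau_1},\mathbf e_{2,\tau_2},\mathbf e_{3,\tau_3}]\|^2\le\mathbb E\|\mathcal M[\epsilon_1,\epsilon_2,\epsilon_3]\|^2\le25N^2(8d^3)^{2l}.$$

By the triangle inequality in $\ell_2(\mathcal T)$, for large $N$,

$$\sum_{\tau\in\mathcal T}\|D_{4,a}(\tau)\|^2\le225N^2(8d^3G)^{2d}\le225N^2(\ln N)^{8d}\le225N^{2.8}.$$

This contradicts (9). $\square$

### 3.3 The size of an exact relaxation

We use a theorem of Lee, Raghavendra and Steurer. The *psd rank* of a nonnegative matrix is the least $r$ for which its entries can be written as $\langle X_i,X'_j\rangle$ with $r\times r$ positive semidefinite matrices. For a function $f$ on $\{0,1\}^\nu$, let $M_m^f$ have entries $f(z_S)$, where $S\subseteq[m]$, $|S|=\nu$ and $z\in\{0,1\}^m$. Expectations below are uniform.

**Lemma 3.3** ([13, Theorem 3.8]). *Let $f:\{0,1\}^\nu\to[0,1]$ and $0<\alpha\le1$. Suppose that a function $D$ on the cube satisfies $\mathbb ED=1$, $\mathbb E[Df]<-\alpha$, and $\mathbb E[Dg^2]\ge0$ whenever $\deg g\le d$. Then, for $m\ge2\nu$ and an absolute constant $c>0$,*

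$$\operatorname{rk}_{\rm psd}M_m^f\ge\Big(\frac{c\,\alpha m}{d\nu^2\|D\|_\infty\ln m}\Big)^{d/2}\Big(\frac\alpha{\|D\|_\infty}\Big)^{3/2}\sqrt{\mathbb Ef}.$$

**Theorem 3.1.** *Fix $k\ge3$ and $\kappa>1$. For even $n$ and $s=n/2$, every semidefinite relaxation that is exact on $\mathcal D_\kappa$ has size*

$$n^{\Omega\left(\sqrt{\log n/\log\log n}\right)}.$$

*Proof.* Let $R$ be the size and let $W$ be given by Lemma 3.1. Put $N=\lceil\exp\sqrt{\ln m\,\ln\ln m}\,\rceil$, and pad $B$ with $k-3$ zero rows. For $S\subseteq[m]$ with $|S|=4N$, consider

$$\varphi_S(\xi,y)=\|\xi\|^2-2\xi'By_S+\psi_0(y_S)=\psi(y_S)+\|\xi-By_S\|^2\ge0.$$

This has the form required in Lemma 3.1, because $1=\sum_iy_i/m$ on $Y$.

Substitute $\xi=By_S$ into the resulting sum of squares. Then $\psi(y_S)$ is a sum of squares from $W+\sum_{i\le m}y_iW$, a space that does not depend on $S$. Every $z\in\{0,1\}^m$ extends to $(z,\mathbf 1-z)\in Y$. Writing each sum of squares through its Gram matrix, we obtain, for $f=\psi/(18N^2)$,

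$$\operatorname{rk}_{\rm psd}M_m^f\le k(m+1)(R^2+1).\tag{12}$$

Let $d$ be as in Lemma 3.2. The sums of squares of functions of degree at most $d$ on the cube form a closed cone. So some linear functional $\mathcal L$ is nonnegative on this cone and negative at $\psi+1/400$.

A character $\chi$ of degree at most $2d$ is a product $\chi_1\chi_2$ of characters of degree at most $d$. From $\mathcal L((\chi_1\pm\chi_2)^2)\ge0$ we get $|\mathcal L(\chi)|\le\mathcal L(1)$. Hence $\mathcal L(1)>0$, and we normalize it to one. The function

$$D=\sum_{\deg\chi\le2d}\mathcal L(\chi)\chi$$

meets the hypotheses of Lemma 3.3 with $\nu=4N$, $\alpha=1/(7200N^2)$ and $\|D\|_\infty\le(4N+1)^{2d}$. Also $\mathbb Ef\ge1/5$ for large $N$.

Our choice of $N$ gives

$$N=m^{o(1)},\qquad d=\big(\tfrac15+o(1)\big)\sqrt{\ln m/\ln\ln m},\qquad \|D\|_\infty\le m^{2/5+o(1)}.$$

Lemma 3.3 now yields $\operatorname{rk}_{\rm psd}M_m^f\ge m^{(3/10-o(1))d}$. Together with (12), this proves the theorem. $\square$

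## 4 Illustrative Example

**Example 4.1.** We illustrate the folding in Theorem 2.1 with $k=1$. For readability we use base $b=10$, which is smaller than the proof requires. Suppose that an instance has the following labels.

| Level | Active cubes | Visited cubes | Differences of visited labels |
|---|---|---|---|
| 1 | 3, 7 | 0–9 | 1–9 |
| 2 | 31, 72 | 30–39, 70–79 | 1–9, 31–49 |
| 3 | 314, 725 | 310–319, 720–729 | 1–9, 401–419 |

No difference is divisible by $25$, so we may take $P=25$. The third level then has $25$ nodes in place of $1000$ cubes.

A point in cube $339$ follows the residues $3,8,14$ and meets the potentials $E_3$, $t_2/2$ and $E_{314}$. The last model belongs to the wrong cube, since $339\equiv314\pmod{25}$. However, the point has just passed a node with the constant potential $t_2/2$, while the wrong model is bounded above by $(3n+1)t_3$. For the base used in the theorem this bound is smaller than $t_2/2$, so (7) still holds.

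## 5 Conclusions

We have asked whether the convex subproblems of Gao and Li can be replaced by one relaxation whose constraints are independent of the data. For fixed $k$ and polynomially bounded condition number, a linear program of polynomial size does this with exponentially small error. For $k\ge3$ and $s=n/2$, no semidefinite program of polynomial size does it exactly.

We have not determined whether the upper bound can be made polynomial in $\log\kappa$. The lower bound does not cover $k\le2$, or formulations whose constraints may depend on $Q$.
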